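\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Rem}{\mathcal R}
\newcommand{\rg}{\mathrm g}
\newcommand{\rd}{\mathrm d}
\newcommand{\rc}{\mathrm c}

\title{Semiglobal Convergence of Distributed Singular-Perturbation Dynamics under Redundant Nonlinear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

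\begin{document}
\maketitle

\begin{abstract}
When many agents contribute nonlinear equality constraints, the constraints are typically redundant and no good initial multiplier is known. Ren, Wang, Su and Shi derived a distributed singular-perturbation dynamics from feedback linearization. They proved local exponential convergence to an isolated minimizer at which the constraint Jacobian has full row rank. We show that the same dynamics needs neither full rank, nor an isolated minimizer, nor an initial state near the solution. We assume only a local error bound for the constraints and a {\L}ojasiewicz inequality on a part of the feasible set with compact sublevel sets. Take any compact set of primal states from which the penalty flow reaches that part, and any bounded set of multipliers. For sufficient time-scale separation, all the corresponding trajectories converge to Karush--Kuhn--Tucker pairs, and almost none converge to a strict saddle. Under quadratic growth the convergence is exponential, at a rate that cannot be improved in general. For analytic constraints, the error bound is necessary as well as sufficient for stability under all objectives with quadratic growth. The convergence results persist under Euler discretization with step sizes of the largest possible order. A tracking implementation gives convergence on time-varying unbalanced digraphs.
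\end{abstract}

\textbf{Keywords:} distributed optimization, nonconvex constrained optimization, redundant equality constraints, singular perturbation.

\section{Introduction}

In distributed optimization, agents minimize a sum of private objectives by exchanging messages with their neighbors. The unconstrained theory is well developed. Gradient tracking converges linearly for strongly convex objectives, even on time-varying digraphs \cite{NOS}, and {\L}ojasiewicz-type conditions can take the place of convexity \cite{CCS}.

Nonlinear equality constraints enter in two ways. A local constraint belongs to one agent. Lagrangian methods for such constraints were studied in \cite{MB}, and special methods exist when all agents share an orthogonality constraint \cite{SCGS,LH}. A coupled constraint restricts a sum of private maps, so that no agent can evaluate it alone.

A recent line of centralized work treats the multiplier as a control input and the constraint residual as an output \cite{CFPR}. Proportional--integral control then yields augmented primal--dual dynamics \cite{RL}. Such dynamics are semiglobally exponentially stable for strongly convex programs under a constraint qualification \cite{TQL}. For nonlinear equalities, they are locally exponentially stable under standard regularity conditions \cite{CHBL}. Linearized augmented Lagrangian methods, which take a Gauss--Newton-type step with the whole Jacobian, have finite-length guarantees under a {\L}ojasiewicz condition \cite{EN,LDWW}. Without a constraint qualification, the method of multipliers converges from a neighborhood of a primal--dual pair that satisfies second-order sufficiency \cite{FS}.

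The closest work is that of Ren, Wang, Su and Shi \cite{RWSS}, who build on a centralized analysis by Pirrera et al. They approximate an ideal feedback-linearization (FL) law by a distributed singular-perturbation (SP) realization. Their Theorems~1 and~2 prove its exponential convergence for local and coupled constraints, subject to three restrictions. First, the constraint Jacobian must have full row rank. In dimension $d$, at most $d$ agents can then hold a local constraint, and no two can hold the same one. Second, the minimizer must be isolated with quadratic growth, which excludes continuous symmetries. Third, the primal and dual states must both start near the solution. Their Theorem~3 allows a tube around the feasible set, but needs full rank, a Polyak--{\L}ojasiewicz (PL) inequality on a whole feasible component, and a multiplier initialized near the solution of the nonlocal FL equation.

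This paper removes the three restrictions without changing the dynamics. Its contributions are the following.
\begin{itemize}
\item We prove semiglobal convergence of the primal and dual states under an error bound and a {\L}ojasiewicz inequality (Theorem~\ref{thm:main}). The multipliers may start at zero. Strict saddles are avoided from almost every initial state, and convergence to possibly nonisolated minimizers with quadratic growth is exponential.
\item We show that the error bound cannot be weakened for analytic constraints (Proposition~\ref{prop:nec}) and that our rate is sharp. For coupled constraints, this corrects the rate stated in \cite{RWSS}.
\item We obtain the same conclusions for Euler steps proportional to the SP parameter (Theorem~\ref{thm:euler}). We also give a convergent implementation on time-varying unbalanced digraphs (Theorem~\ref{thm:net}).
\end{itemize}

The main difficulty is that redundant constraints leave part of the multiplier undamped. This part drifts as the primal state moves, and it can destabilize the dynamics if it becomes large. We bound the drift by the length of the primal path. We then bound that length by a constant that does not depend on the size of the multiplier. Composite Lyapunov functions are standard in this setting \cite{KKO,RWSS}. Uniform length bounds for gradient flows go back to {\L}ojasiewicz and Kurdyka \cite{Loj,Kur}, and Josz \cite{Josz} used them to confine gradient iterates. The saddle argument follows \cite{LPPSJR}, with a primal--dual precedent for affine constraints in \cite{HLR}.

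Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:discussion} discusses its sharpness and an application. Section~\ref{sec:discrete} treats discrete time, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\emph{\bf Notation.} We write $\|\cdot\|$ for Euclidean and induced norms, $h'$ for the Jacobian of $h$, and $A^+$ for the pseudoinverse of $A$. The symbols $\col$ and $\otimes$ denote stacking and the Kronecker product.

\section{Problem Formulation}\label{sec:problem}

Consider $N$ agents on a weighted graph $\mathcal G$ with Laplacian $L_{\mathcal G}$. Agent $i$ knows $f_i:\R^d\to\R$, $h_i^\rd:\R^d\to\R^{m_i}$ and $h_i^\rc:\R^d\to\R^q$. The problem is
\begin{equation}\label{prob}
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)
\quad\text{s.t.}\quad
x_1=\dots=x_N,\qquad h_i^\rd(x_i)=0\ \ \forall i,\qquad \sum_{i=1}^N h_i^\rc(x_i)=0.
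\tag{$\mathcal P$}
\end{equation}
Omitting one family of constraints gives the problems $\mathcal P_\rd$ and $\mathcal P_\rc$ of \cite{RWSS}. Put
\[
F=\sum_i f_i,\qquad h=\col\Big(h_1^\rd,\dots,h_N^\rd,\sum_i h_i^\rc\Big),\qquad \Omega=h^{-1}(0)\subset\R^d .
\]

\begin{assumption}\label{a:graph}
$\mathcal G$ is a connected undirected graph.
\end{assumption}

\begin{assumption}\label{a:smooth}
All $f_i$, $h_i^\rd$ and $h_i^\rc$ are of class $C^2$.
\end{assumption}

Call a nonempty relatively open set $\W\subset\Omega$ a \emph{valley} if there is $\bar F\in(-\infty,\infty]$ such that $F<\bar F$ on $\W$ and $\{s\in\W:F(s)\le F_1\}$ is compact for every $F_1<\bar F$. The whole set $\Omega$ is a valley if it is compact or if $F$ is coercive on it. We fix a valley $\W$.

\begin{assumption}\label{a:eb}
Every point of $\W$ has a neighborhood in $\R^d$ on which, for some $\kappa>0$,
\begin{equation}\label{eq:eb}
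\dist(s,\Omega)\le\kappa\|h(s)\| .
\end{equation}
\end{assumption}

We say that $F$ has \emph{quadratic growth $\rho>0$} at $\bar s\in\W$ if
\[
F(s)\ge F(\bar s)+\tfrac\rho2\dist\big(s,\{s'\in\W:F(s')=F(\bar s)\}\big)^2
\qquad\text{for $s\in\W$ near $\bar s$.}
\]
This does not require $\bar s$ to be an isolated minimizer. The next lemma adapts results of Rebjock and Boumal \cite{RB}. A proof is included in Appendix~\ref{app:geom}.

\begin{lemma}\label{lem:geom}
Suppose Assumptions~\ref{a:smooth} and \ref{a:eb} hold.
\begin{enumerate}
\item[(i)] $\W$ is a $C^2$ submanifold with $T_s\W=\ker h'(s)$.
\item[(ii)] Let $\grad F(s)$ be the projection of $\nabla F(s)$ onto $T_s\W$. If $F$ has quadratic growth $\rho$ at $\bar s$ and $0<\rho'<\rho$, then $\|\grad F(s)\|^2\ge2\rho'(F(s)-F(\bar s))$ for $s\in\W$ near $\bar s$.
\end{enumerate}
\end{lemma}

By (i), the zeros of $\grad F$ are the Karush--Kuhn--Tucker (KKT) points in $\W$. Such a point is a \emph{strict saddle} if the Hessian of $F|_\W$ there has a negative eigenvalue.

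\begin{assumption}\label{a:loj}
For every KKT point $\bar s\in\W$ there are $C>0$ and $\vartheta\in[\frac12,1)$ such that $|F(s)-F(\bar s)|^\vartheta\le C\|\grad F(s)\|$ for $s\in\W$ near $\bar s$.
\end{assumption}

\begin{remark}
Assumption~\ref{a:eb} holds under full row rank and survives repetition of constraints. It even allows the rank to jump off $\Omega$, as for $h(s)=(s_2,s_1s_2)$. Redundancy cannot always be removed by rewriting the constraints. For example, the equations $X=X^\top$, $X^2=X$, $\tr X=1$ for $X\in\R^{3\times3}$ satisfy \eqref{eq:eb} and define a projective plane, whereas every full-rank level set is orientable. Given Assumption~\ref{a:eb}, Assumption~\ref{a:loj} is automatic for real-analytic data \cite{Loj}.
\end{remark}

\begin{remark}\label{rem:source}
The setting of \cite[Theorems 1 and 2]{RWSS} is a special case. There $h'(s^*)$ has full row rank and $F(s)\ge F(s^*)+\frac\rho2\|s-s^*\|^2$ on $\Omega$ near $s^*$. For small $\delta$, the set
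\[
\W=\{s\in\Omega:\|s-s^*\|<\delta,\ F(s)<F(s^*)+\rho\delta^2/2\}
\]
is a valley that satisfies Assumption~\ref{a:eb}. By Lemma~\ref{lem:geom}, a PL inequality holds on it with a constant as close to $\rho$ as desired.
\end{remark}

\section{Redundant Local and Coupled Equality Constraints}\label{sec:main}

We first describe what remains of the ideal FL design when the rank condition fails. We then state the main theorem for the SP realization.

\subsection{Ideal Feedback-Linearization Design}

Let $x=\col(x_1,\dots,x_N)$, $f(x)=\sum_if_i(x_i)$, $L=L_{\mathcal G}\otimes I_d$ and $L_q=L_{\mathcal G}\otimes I_q$. Let $h^\rd(x)$ and $h^\rc(x)$ stack the vectors $h_i^\rd(x_i)$ and $h_i^\rc(x_i)$, with block-diagonal Jacobians $J^\rd$ and $J^\rc$. As in \cite{RWSS}, introduce $\zeta\in\im L_q$ and the outputs
\[
y_\rg=Lx,\qquad y_\rd=h^\rd(x),\qquad y_\rc=h^\rc(x)+L_q\zeta .
\]
Fix any gains $K_\rg,K_\rd,K_\rc,\gamma>0$ and define
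\[
\chi=\col(x,\zeta/\sqrt\gamma),\qquad
c(\chi)=\col\big(\sqrt{K_\rg}\,L^{1/2}x,\ \sqrt{K_\rd}\,y_\rd,\ \sqrt{K_\rc}\,y_\rc\big),\qquad J=c'.
\]
Thus $c$ maps $\mathbb E=\R^{Nd}\times\im L_q$ to $\mathbb Y=\im L\times\R^{\sum_i m_i}\times\R^{Nq}$. We regard $f$ as a function on $\mathbb E$.

The FL design prescribes $\dot c$ along $\dot\chi=-\nabla f-J^\top\mu$ by solving a linear equation for $\mu$ with matrix $JJ^\top$. With redundant constraints, this equation has many solutions at feasible points and may have none nearby. The quasi-steady input used in the proofs of \cite{RWSS} is therefore unavailable.

The zero dynamics is still defined. We have $c^{-1}(0)=\iota(\Omega)$, where
\[
\iota(s)=\col\big(\mathbf 1_N\otimes s,\,-\gamma^{-1/2}L_q^+h^\rc(\mathbf 1_N\otimes s)\big).
\]
Since $\im L_q$ consists of the vectors whose blocks sum to zero, $\ker J(\iota(s))=\iota'(s)\ker h'(s)$ for $s\in\Omega$. By Lemma~\ref{lem:geom}, $\M=\iota(\W)$ is a $C^2$ manifold with
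\begin{equation}\label{eq:clean}
T_p\M=\ker J(p),\qquad p\in\M .
\end{equation}
The zero dynamics is $\dot p=-g(p)$, where $g(p)$ is the projection of $\nabla f(p)$ onto $T_p\M$. Define the continuous function
\[
N_\gamma(s)=N+\gamma^{-1}\max\big\{\|L_q^+J^\rc(\mathbf 1_N\otimes s)(\mathbf 1_N\otimes v)\|^2:\ v\in T_s\W,\ \|v\|\le1\big\},
\]
which equals $N$ when there are no coupled constraints. For $v\in T_s\W$ we have $\|\iota'(s)v\|^2\le N_\gamma(s)\|v\|^2$. Since $F=f\circ\iota$, it follows that
\begin{equation}\label{eq:transfer}
\|g(\iota(s))\|^2\ge\|\grad F(s)\|^2/N_\gamma(s).
\end{equation}

\subsection{Distributed Singular-Perturbation Realization}

Let $G=(G_\rg,G_\rd,G_\rc):\mathbb Y\to\mathbb Y$ be a $C^1$ output field that acts agent by agent, with $G(0)=0$. For $\tau>0$, the SP realization is
\begin{equation}\label{eq:sp}
\begin{aligned}
\dot x&=-\nabla f(x)-\mu_\rg-J^\rd(x)^\top\mu_\rd-J^\rc(x)^\top\mu_\rc,
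&\dot\zeta&=-\gamma L_q\mu_\rc,\\
\mu_\ell&=\tau^{-1}K_\ell\,y_\ell+z_\ell,
&\dot z_\ell&=-\tau^{-1}K_\ell\,G_\ell(y_\ell),
\end{aligned}
\end{equation}
where $\ell\in\{\rg,\rd,\rc\}$ and $z=\col(z_\rg,z_\rd,z_\rc)\in\mathbb Y$. For $\gamma=1$ and one family of constraints, this is exactly the distributed dynamics of \cite{RWSS}.

Define $w\in\mathbb Y$ by $z=\col(\sqrt{K_\rg}L^{1/2}w_\rg,\sqrt{K_\rd}w_\rd,\sqrt{K_\rc}w_\rc)$ and put $\xi=(\chi,w)$. This linear change of variables does not involve $\tau$. It turns \eqref{eq:sp} into
\begin{equation}\label{eq:compact}
\dot\xi=\Psi(\xi):=\col\Big(-\nabla f(\chi)-J(\chi)^\top\big(w+\tau^{-1}c(\chi)\big),\ \ \tau^{-1}\Gamma(c(\chi))\Big),
\end{equation}
where $\Gamma$ is $-G$ written in the coordinates $c$. Let $D=\Gamma'(0)$. In fact $D=-G'(0)$, because a block-diagonal matrix that preserves $\im L$ has equal blocks and so commutes with $L$.

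Let $P(p)$ be the orthogonal projection onto $\im J(p)$. We choose $G$ so that, for some $\alpha_G>0$ and all $p\in\M$,
\begin{equation}\label{eq:G}
\text{every eigenvalue of $P(p)D|_{\im J(p)}$ has real part at least $\alpha_G$.}
\end{equation}
This holds whenever $D+D^\top\succeq2\alpha_GI$, for instance for $G(y)=-\alpha_Gy$. Under the rank assumptions of \cite{RWSS} we have $P=I$, so \eqref{eq:G} holds for every $G$ allowed there.

Finally, let $\Phi=\frac12\|c\|^2$, and let $\mathcal B\subset\mathbb E$ be the set of states from which the penalty flow $\dot\chi=-\nabla\Phi(\chi)$ converges to a point of $\M$. This set is an open neighborhood of $\M$ (Lemma~\ref{lem:entry}). It does not depend on $\tau$ or $G$, and for $\W=\Omega$ it does not depend on the objectives.

\begin{theorem}\label{thm:main}
Consider problem $\mathcal P$ under Assumptions~\ref{a:graph}--\ref{a:loj} and \eqref{eq:G}. Let $\mathcal C\subset\mathcal B\times\mathbb Y$ be compact and let $\eta\in(0,1)$. There are $\tau^*,C>0$ such that the following hold for all $\tau\in(0,\tau^*)$ and $\xi(0)\in\mathcal C$.
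\begin{enumerate}
\item[(a)] The solution of \eqref{eq:compact} exists for all $t\ge0$ and has length at most $C$. It converges to an equilibrium $\xi_\infty=(\iota(s_\infty),w_\infty)$, where $s_\infty\in\W$ is a KKT point.
\item[(b)] If $F$ has quadratic growth $\rho$ at $s_\infty$, then
\[
\|\xi(t)-\xi_\infty\|=O(e^{-\alpha t}),\qquad \alpha=(1-\eta)\min\{\rho/N_\gamma(s_\infty),\,\alpha_G\}.
\]
If Assumption~\ref{a:loj} holds at $s_\infty$ with $\vartheta>\frac12$, then $\|\xi(t)-\xi_\infty\|=O(t^{-(1-\vartheta)/(2\vartheta-1)})$.
\item[(c)] Suppose that $\|\grad F\|^2\ge2\rho(F-\min_\W F)$ and $N_\gamma\le\bar N$ on $\W$, with $\rho>0$. Let $\mathcal E$ be the set of equilibria in $\M\times\mathbb Y$. Then, with $\alpha=(1-\eta)\min\{\rho/\bar N,\alpha_G\}$,
\[
\|\xi(t)-\xi_\infty\|\le C\min\big\{1,\ \tau^{-1}\dist(\xi(0),\mathcal E)\big\}\,e^{-\alpha t},\qquad t\ge0 .
\]
\end{enumerate}
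Moreover, for each $\tau\in(0,\tau^*)$:
\begin{enumerate}
\item[(d)] The initial states in $\mathcal C$ for which $s_\infty$ is a strict saddle form a Lebesgue null set in $\mathbb E\times\mathbb Y$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c), applied to the valley in Remark~\ref{rem:source}, gives \cite[Theorem 1]{RWSS}. It also gives \cite[Theorem 2]{RWSS}, with the rate corrected as in Section~\ref{sec:rate}. Even in that setting the conclusion is stronger, since the primal neighborhood does not shrink with $\tau$ and $z(0)=0$ is allowed.
\end{remark}

\section{Discussion}\label{sec:discussion}

In this section $G(y)=-\alpha_Gy$. At an equilibrium $(\chi,w)$, let $H$ be the Hessian of $f+w^\top c$ with respect to $\chi$. Eliminating $w$ shows that $\lambda\ne0$ is an eigenvalue of the linearization of \eqref{eq:compact} exactly when
\begin{equation}\label{eq:pencil}
\Xi(\lambda)=\lambda^2I+\lambda H+\tau^{-1}(\lambda+\alpha_G)J^\top J
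\end{equation}
is singular. For real $\lambda$ this matrix is symmetric, and for large $\lambda$ it is positive definite. Hence the equilibrium is unstable if $\Xi(\lambda)$ has a negative eigenvalue for some $\lambda>0$.

\subsection{Necessity of the Error Bound}

\begin{proposition}\label{prop:nec}
Suppose Assumption~\ref{a:graph} holds, the constraint maps are real analytic, and $s^*\in\Omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] The error bound \eqref{eq:eb} holds near $s^*$.
\item[(ii)] Whenever the $f_i$ are $C^2$ and $F(s)\ge F(s^*)+\frac\rho2\|s-s^*\|^2$ on $\Omega$ near $s^*$ for some $\rho>0$, each equilibrium $(\iota(s^*),w)$ is Lyapunov stable for all sufficiently small $\tau$.
\end{enumerate}
\end{proposition}

The threshold on $\tau$ must depend on the size of the multiplier. Take $N=2$, $d=1$, $f_i(s)=s^2$, $h_1^\rd(s)=s$ and $h_2^\rd(s)=s+s^2$. For every $\beta$, the state $x=0$, $z_\rd=-z_\rg=(\beta,-\beta)$ is an equilibrium with $H=\operatorname{diag}(2,2-2\beta)$. For fixed $\tau$ and large $\beta$, the matrix $\Xi(1)$ has a negative eigenvalue. Thus $\tau^*$ in Theorem~\ref{thm:main}(c) cannot be chosen independently of $\mathcal C$.

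\subsection{Sharpness of the Rate}\label{sec:rate}

Take two agents joined by an edge of unit weight, with $d=2$ and
\[
f_i(s)=\rho s_1^2/4,\qquad h_1^\rc(s)=s_2+\beta s_1,\qquad h_2^\rc(s)=s_2-\beta s_1 .
\]
The dynamics is linear, $F$ has quadratic growth $\rho$ at $0$, and $N_\gamma=2+\beta^2/(2\gamma)$. The kernel of $J$ is spanned by $v=\iota'(0)(1,0)^\top$, and $v^\top\Xi(\lambda)v=\lambda(\lambda N_\gamma+\rho)$. This is negative for small $\lambda<0$. If $\rho/N_\gamma<\alpha<\alpha_G$, it is positive at $\lambda=-\alpha$, so $\Xi(-\alpha)\succ0$ for small $\tau$. There is then an eigenvalue in $(-\alpha,0)$. Hence $\rho/N_\gamma$ cannot be increased in Theorem~\ref{thm:main}.

For $\gamma=1$ and $\beta\ne0$, the example shows that the rate $\rho_\rc/N$ in \cite[Theorem 2]{RWSS} is too large. The reason is that $\zeta$ must move together with $x$ along the feasible manifold. Increasing $\gamma$ recovers $\rho/N$ to any accuracy. The same computation with the single local constraint $h_1^\rd(s)=s_2$ shows that the factor $2$ in the rate of \cite[Theorem 3]{RWSS} must be dropped when the error is measured in the state.

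\subsection{Almost Global Convergence for Eigenspace Problems}

Let the decision variable be $X\in\R^{n\times k}$ with $k<n$, and let
\[
f_i(X)=-\tfrac12\tr(X^\top A_iX),\qquad h_i^\rc(X)=X^\top B_iX-I_k/N ,
\]
where $A_i=A_i^\top$, $B_i\succeq0$ and $\sum_iB_i\succ0$. For $k=1$ and $B_i=I/N$, this is the principal component experiment of \cite{RWSS}. For $k\ge2$, the constraints are redundant and no minimizer is isolated.

\begin{corollary}
Suppose Assumption~\ref{a:graph} holds and the $k$th and $(k+1)$st largest generalized eigenvalues of $(\sum_iA_i,\sum_iB_i)$ differ. Fix any ball of initial states and any $\delta>0$. For every sufficiently small $\tau$, the dynamics \eqref{eq:sp} converges exponentially to a global minimizer from all states in the ball outside a set of measure less than $\delta$.
\end{corollary}

\begin{proof}
The set $\W=\Omega$ is a compact generalized Stiefel manifold, and Assumptions~\ref{a:smooth}--\ref{a:loj} hold. Its KKT points span invariant subspaces. By the eigenvalue gap, each is either a strict saddle or a global minimizer with quadratic growth. By Theorem~\ref{thm:main} and inner regularity of Lebesgue measure, it suffices to show that $\mathcal B$ has full measure.

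Put $\mathbf X=\col(X_i)$, $\mathbf B=\operatorname{blkdiag}(B_i)$, $\mathbf L=L_{\mathcal G}\otimes I_n$ and $S=\mathbf X^\top\mathbf B\mathbf X-I$. Use the zero-sum part $\tilde y$ of $y_\rc$ as a coordinate in place of $\zeta$. Then
\[
2\Phi=K_\rg\tr(\mathbf X^\top\mathbf L\mathbf X)+K_\rc\|S\|_F^2/N+K_\rc\|\tilde y\|^2 .
\]
This function is analytic, and it is coercive because $\mathbf L+\mathbf B\succ0$. So every penalty trajectory converges to a critical point \cite{Loj,Kur}.

At a critical point, $\tilde y=0$ and $K_\rg\mathbf L\mathbf X+(2K_\rc/N)\mathbf B\mathbf XS=0$. If $\Phi>0$ there, then $S\ne0$. Rotate the columns of $\mathbf X$ so that $S$ is diagonal. Multiplying the critical point equation by $\mathbf X^\top$ gives $S_{jj}(1+S_{jj})\le0$ for all $j$, so $S_{ll}<0$ for some $l$. The columns with $S_{jj}\ne0$ are $\mathbf B$-orthogonal to $\ker\mathbf L$, and there are fewer than $n$ other columns. Hence some nonzero $v\in\ker\mathbf L$ satisfies $v^\top\mathbf B\mathbf X=0$. Adding $\epsilon v$ to column $l$ raises $S_{ll}$ by $\epsilon^2v^\top\mathbf Bv>0$ and changes nothing else in $\Phi$. So the point is a strict saddle of $\Phi$. Such points attract only a null set, by the argument at the end of Appendix~\ref{app:main}.
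\end{proof}

\section{Discrete-Time Implementation}\label{sec:discrete}

\subsection{Explicit Euler Discretization}

The iteration $\xi^{k+1}=\xi^k+T\Psi(\xi^k)$ covers the algorithms FS-NDE and FS-NCE of \cite{RWSS}.

\begin{theorem}\label{thm:euler}
Under the hypotheses of Theorem~\ref{thm:main}, there are $\tau^*,\theta^*,C>0$ such that statements (a)--(d) hold for the piecewise linear curve with $\xi(kT)=\xi^k$, whenever $0<\tau<\tau^*$ and $0<T\le\theta^*\tau$.
\end{theorem}

The order $T=O(\tau)$ is necessary for stability when $J\neq0$. Indeed, at an equilibrium $\tr\Psi'=-\tr H-\tau^{-1}\tr(J^\top J)$, so some eigenvalue of $\Psi'$ has modulus of order $1/\tau$.

\subsection{Time-Varying Directed Networks}

We now replace Assumption~\ref{a:graph}. At step $k$, agent $j$ gives weight $b_{ij}^k>0$ to itself and to each agent $i$ that receives its message. All other weights are zero.

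\begin{assumption}\label{a:net}
The matrices $[b_{ij}^k]$ are column stochastic, and their positive entries are bounded away from zero. For some fixed window length, the union of the graphs over every window is strongly connected.
\end{assumption}

We apply \eqref{eq:compact} to the centralized data
\begin{equation}\label{eq:central}
f=F/N,\qquad c=\col\Big(N^{-1/2}h_1^\rd,\dots,N^{-1/2}h_N^\rd,\ N^{-1}\sum_ih_i^\rc\Big),\qquad\Gamma(c)=\alpha_Gc
\end{equation}
on $\mathbb E=\R^d$, and estimate the required averages by push-sum tracking \cite{NO,NOS}. Emulating a centralized method through fast consensus is an established design \cite{CMN}. What must be shown here is that the tracking errors do not make the undamped multipliers drift away.

Let $\phi_i^0=1$ and $\phi_i^{k+1}=\sum_jb_{ij}^k\phi_j^k$. One round of messages computes $(M^ka)_i=\sum_jb_{ij}^k\phi_j^ka_j/\phi_i^{k+1}$ for any local vectors $a_j$. Agent $i$ keeps an estimate $\hat y_i$ of the average coupled residual and an estimate $\hat v_i$ of the average of the vectors
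\[
v_i=\nabla f_i(x_i)+(h_i^\rd)'(x_i)^\top\big(z_{\rd,i}+h_i^\rd(x_i)/\tau\big)+(h_i^\rc)'(x_i)^\top\big(z_{\rc,i}+\hat y_i/\tau\big).
\]

\begin{algorithm}[ht]
\caption{SP realization with push-sum tracking}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} agent $i$ picks $x_i^0$ and sets $z_{\rd,i}^0=0$, $z_{\rc,i}^0=0$, $\hat y_i^0=h_i^\rc(x_i^0)$, $\hat v_i^0=v_i^0$.
\For{$k=0,1,2,\dots$}
\State $x^{k+1}=M^k(x^k-T\hat v^k)$
\State $z_\rc^{k+1}=M^k(z_\rc^k+T\alpha_G\hat y^k/\tau)$, \quad $z_{\rd,i}^{k+1}=z_{\rd,i}^k+T\alpha_Gh_i^\rd(x_i^k)/\tau$
\State $\hat y_i^{k+1}=(M^k\hat y^k)_i+\big(h_i^\rc(x_i^{k+1})-h_i^\rc(x_i^k)\big)/\phi_i^{k+1}$
\State $\hat v_i^{k+1}=(M^k\hat v^k)_i+(v_i^{k+1}-v_i^k)/\phi_i^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal B_0\subset\R^d$ be the set of points from which the penalty flow for \eqref{eq:central} converges to a point of $\W$. It does not depend on the network.

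\begin{theorem}\label{thm:net}
Suppose Assumptions~\ref{a:smooth}--\ref{a:net} hold. Fix $\eta\in(0,1)$ and a compact set of initial states $x^0$ with $N^{-1}\sum_ix_i^0\in\mathcal B_0$. For every sufficiently small $\tau$ there is $T^*>0$ such that, for $T\in(0,T^*)$ and all these initial states, the iterates $x_i^k$ of Algorithm~\ref{alg} converge to a common KKT point $s_\infty\in\W$. If $F$ has quadratic growth $\rho$ at $s_\infty$, then
\[
\max_i\|x_i^k-s_\infty\|=O(e^{-\alpha kT}),\qquad\alpha=(1-\eta)\min\{\rho/N,\alpha_G\}.
\]
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

With enough gain, the SP realization of \cite{RWSS} converges on compact subsets of the basin of its penalty flow, for any bounded set of initial multipliers. An error bound replaces full rank, minimizers need not be isolated, and the exponential rate is sharp.

Several questions remain. Our thresholds on $\tau$ and $T$ come from compactness and are not explicit. Singular constraints such as $s^2=0$ are not covered, and Proposition~\ref{prop:nec} shows that the stability statement fails for them. We have not proved saddle avoidance for Algorithm~\ref{alg}.

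\appendix

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

(i) Fix $\bar s\in\W$. Let $h_I$ collect components of $h$ whose gradients at $\bar s$ form a basis of the row space of $h'(\bar s)$. Near $\bar s$, the set $\Omega'=h_I^{-1}(0)\supset\Omega$ is a $C^2$ manifold, with tangent space $\ker h'(\bar s)$ at $\bar s$. Suppose that points $s_j\in\Omega'\setminus\Omega$ converge to $\bar s$, and let $s_j'\in\Omega$ be nearest to $s_j$. Then
\[
h(s_j)=h'(\bar s)(s_j-s_j')+o(\|s_j-s_j'\|).
\]
The rows in $I$ give $h_I'(\bar s)(s_j-s_j')=o(\|s_j-s_j'\|)$, and the other rows of $h'(\bar s)$ are combinations of these. So $h(s_j)=o(\dist(s_j,\Omega))$, contradicting \eqref{eq:eb}. Hence $\Omega=\Omega'$ near $\bar s$.

(ii) Take a $C^2$ parametrization of $\W$ that sends $0$ to $\bar s$ and whose derivative at $0$ is an isometry. Near $0$ it changes distances and gradient norms by factors $1+o(1)$. Let $\varphi$ be $F-F(\bar s)$ in these coordinates. Given $y$ near $0$, let $y'$ be a nearest zero of $\varphi$ and put $v=y-y'$. Then $\nabla\varphi(y')=0$ and $\varphi(y)\ge(\rho/2-o(1))\|v\|^2$. Taylor's formula at $y'$ gives
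\[
\nabla\varphi(y)^\top v=2\varphi(y)+o(\|v\|^2)=(2+o(1))\varphi(y).
\]
By the Cauchy--Schwarz inequality, $\|\nabla\varphi(y)\|^2\ge(2\rho-o(1))\varphi(y)$ as $y\to0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The three lemmas below use only the following facts. The maps $f,c$ are $C^2$, and $\Gamma$ is $C^1$ with $\Gamma(0)=0$. The set $\M$ is a valley of $f$ in $c^{-1}(0)$ and a $C^2$ manifold satisfying \eqref{eq:clean} and \eqref{eq:G}. The function $f|_\M$ satisfies the {\L}ojasiewicz inequality, by \eqref{eq:transfer}. In particular, the lemmas also apply to the data \eqref{eq:central}, with $\M=\W$.

To cover discrete time, we allow errors. Let $\omega(t)=\omega_0e^{-\alpha_Gt}$ with $\omega_0\in\{0,1\}$. An \emph{$\varepsilon$-solution} is a locally Lipschitz curve such that, almost everywhere,
\begin{equation}\label{eq:approx}
\begin{gathered}
\dot\xi=\Psi(\xi)+\col(J(\chi)^\top\Delta_1,\Delta_2)+\Delta_0,\\
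\|\Delta_1\|+\|\Delta_2\|\le\varepsilon\|J(\chi)\dot\chi\|,\qquad
\|\Delta_0\|\le\tau(\|\dot\xi\|+\omega).
\end{gathered}
\end{equation}
We take $\omega_0=0$ except in Appendix~\ref{app:net}.

\subsection{Coordinates and differential inequalities}

By \eqref{eq:clean}, $J$ has locally constant rank on $\M$. Hence the maps
\[
P=JJ^+,\qquad\Pi=I-J^+J,\qquad g=\Pi\nabla f,\qquad w^{\rm q}=-(J^+)^\top\nabla f
\]
are $C^1$ on $\M$. Put $a=(1-\eta/4)\alpha_G$ and $D_p=PDP+\alpha_G(I-P)$. By \eqref{eq:G}, the Lyapunov equation
\[
D_p^\top Q+QD_p=2aQ+I
\]
has a unique solution $Q(p)\succ0$, which is $C^1$ in $p$.

The nearest-point projection $\pi$ onto $c^{-1}(0)$ is $C^1$ on a neighborhood of $\M$, with values in $\M$ \cite{Foote}. Differentiating $\Pi(\pi(\chi))(\chi-\pi(\chi))=0$ gives $\pi'(\chi)=\Pi(\pi(\chi))+O(\|\chi-\pi(\chi)\|)$, locally uniformly. On this neighborhood define
\[
p=\pi(\chi),\qquad \nu=(\chi-p)/\tau,\qquad e=Pw-w^{\rm q},\qquad r=e+J\nu ,
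\]
where maps without an argument are evaluated at $p$. Then $e,r\in\im J$, $\nu\perp\ker J$, and
\begin{equation}\label{eq:id}
\nabla f(p)+J^\top(w+J\nu)=g+J^\top r .
\end{equation}
We use the scalar quantities
\[
\begin{aligned}
u&=(e^\top Qe+\|r\|^2+\omega^2)^{1/2},&Z&=1+\|w\|+u,\\
V&=f(p)+\tau u^2,&\Theta&=(\|g\|^2+2\alpha_G\tau u^2)^{1/2}.
\end{aligned}
\]

Fix $F_1\in(\min_\M f,\bar F)$ and the compact set $\mathcal S=\{p\in\M:f(p)\le F_1\}$. On $\mathcal S$, the nonzero singular values of $J$ are at least some $\sigma>0$. Hence $\|\nu\|\le\|r-e\|/\sigma\le Cu$. Let $\mathcal D_R$ be the region where $p\in\mathcal S$ and $Z\le R$.

The dependence of constants on $R$ matters. In Lemmas~\ref{lem:diff} and~\ref{lem:trap}, $C$ and $O(\cdot)$ are independent of $R$ and $\tau$. Constants $C_R$ may depend on $R$, and $o_R(1)$ tends to zero with $\tau$ for fixed $R$.

\begin{lemma}\label{lem:diff}
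There are $\varepsilon,C>0$ such that, for each $R$ and all sufficiently small $\tau$, every $\varepsilon$-solution satisfies, almost everywhere while it is in $\mathcal D_R$,
\begin{equation}\label{eq:three}
\|\Psi\|+\|\dot\xi\|\le C(\|g\|+u),\qquad
\dot u\le-au+CZ\|g\|,\qquad
\dot V\le-(1-\eta/2)\Theta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Rem$ for any term of norm at most $CZ\|g\|+C_Ru$. Since $c(\chi)/\tau=J\nu+O(\tau u^2)$, Taylor's formula and \eqref{eq:id} give
\[
\Psi=\col\big(-g-J^\top r+\tau\Rem,\ \ D(r-e)+o_R(1)u\big).
\]
So $\|\Psi\|\le C(\|g\|+u)$ throughout $\mathcal D_R$ for small $\tau$. For small $\varepsilon$ and $\tau$, the terms of \eqref{eq:approx} that involve $\dot\xi$ can be absorbed into the left side. This proves the first inequality and shows that $\Delta_0=\tau\Rem$.

The matrices $J(\chi)-J$ and $\pi'(\chi)-\Pi$ are $O(\tau u)$. Since $u\le Z\le R$, they map vectors of size $O(\|g\|+u)$ to terms $\tau\Rem$. Using $Jg=0$, we get
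\[
\|J(\chi)\dot\chi\|\le C\|r\|+C\varepsilon\|J(\chi)\dot\chi\|+\tau\Rem .
\]
Hence $\Delta_1$ and $\Delta_2$ are $O(\varepsilon\|r\|)+\tau\Rem$. Moreover, $\dot\chi=-g-J^\top(r-\Delta_1)+\tau\Rem$. Since $\Pi J^\top=0$,
\begin{equation}\label{eq:pdot}
\dot p=\pi'(\chi)\dot\chi=-g+\tau\Rem,\qquad
\tau\dot\nu=\dot\chi-\dot p=-J^\top r+O(\varepsilon\|r\|)+\tau\Rem .
\end{equation}
For small $\tau$ we have $\|\tau\Rem\|\le\|g\|+o_R(1)u$, and thus $\|\dot p\|\le2\|g\|+o_R(1)u$. Now $\dot e=P\dot w+O(Z\|\dot p\|)$, $PDe=D_pe$, and $\dot r=\dot e+J\dot\nu+O(u\|\dot p\|)$. Therefore
\[
\dot e=-D_pe+O(\|r\|+Z\|g\|)+o_R(1)u,\qquad
\tau\dot r=-JJ^\top r+O(\varepsilon\|r\|)+\tau\Rem .
\]
Fix $\varepsilon$ so that the last $O(\varepsilon\|r\|)$ term is at most $\sigma^2\|r\|/2$. Using $\|J^\top r\|\ge\sigma\|r\|$ and $|e^\top\dot Qe|\le CZ\|\dot p\|u$, we obtain
\[
\frac{d}{dt}u^2\le-2a\,e^\top Qe-\|e\|^2-2\alpha_G\omega^2-\frac{\sigma^2}{\tau}\|r\|^2+C_R\|r\|u+o_R(1)u^2+CZ\|g\|u .
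\]
Here $C_R\|r\|u\le\sigma^2\|r\|^2/(2\tau)+o_R(1)u^2$. Also $\|e\|^2+2(\alpha_G-a)\omega^2+\|r\|^2\ge u^2/C$. For small $\tau$, it follows that
\[
\frac{d}{dt}u^2\le-2au^2+CZ\|g\|u .
\]
This gives the second inequality, because $\dot u=0$ almost everywhere on $\{u=0\}$. Together with \eqref{eq:pdot} and Young's inequality, it also gives
\[
\dot V\le-\|g\|^2-2a\tau u^2+C_R\tau(\|g\|^2+\|g\|u)
\le-(1-C_R\sqrt\tau)\|g\|^2-(2a-\sqrt\tau)\tau u^2 .
\]
The third inequality follows for small $\tau$.
\end{proof}

\subsection{The multiplier bound}

\begin{lemma}\label{lem:trap}
Given $F_0<F_1$ and $Z_0\ge1$, there is $R$ such that the following holds for all small $\tau$. Suppose an $\varepsilon$-solution satisfies
\begin{equation}\label{eq:entry}
f(p(t_0))\le F_0,\qquad Z(t_0)\le Z_0 .
\end{equation}
Then $f(p)\le F_0+\tau Z_0^2<F_1$ and $Z\le R/2$ at all later times at which it is defined. Its length after $t_0$ is bounded independently of $\tau$ and of the curve. If it is defined on $[t_0,\infty)$, it converges to an equilibrium in $\mathcal S\times\mathbb Y$.
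\end{lemma}

\begin{proof}
The set $\{p\in\mathcal S:g(p)=0\}$ is compact and contains the minimizers of $f|_\M$. By the {\L}ojasiewicz inequality, $f$ is locally constant on it. So the set $\mathcal V$ of values of $f$ on it is finite and nonempty. By compactness, there is $\vartheta\in[\frac12,1)$ with $\dist(f(p),\mathcal V)^\vartheta\le C\|g(p)\|$ on all of $\mathcal S$.

Let $R>Z_0$ be arbitrary for now. Take $\tau$ so small that Lemma~\ref{lem:diff} applies and $\tau R^2<\min\{1,F_1-F_0\}$. Consider an interval $[t_0,t_1]$ spent in $\mathcal D_R$. On it, $f(p)\le V\le F_0+\tau Z_0^2<F_1$ and
\[
\dist(V,\mathcal V)^\vartheta\le C\|g\|+(\tau u^2)^{1/2}\le C\Theta .
\]
Where $V\notin\mathcal V$, \eqref{eq:three} therefore gives $\Theta\le-C\dot V\dist(V,\mathcal V)^{-\vartheta}$. Almost everywhere on $\{V\in\mathcal V\}$ we have $\dot V=0$, and hence $\Theta=0$. Since $V$ is nonincreasing,
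\begin{equation}\label{eq:length}
\int_{t_0}^{t_1}\|g\|\,dt\le\int_{t_0}^{t_1}\Theta\,dt\le C\int_{\min_\M f}^{F_1}\dist(y,\mathcal V)^{-\vartheta}\,dy=:\Lambda<\infty .
\end{equation}
The constant $\Lambda$ does not depend on $R$.

By \eqref{eq:three}, $\|\dot w\|\le C(\|g\|+u)$. Choose $C_1\ge\max\{1,C/a\}$ with this $C$. Then $\tilde Z=1+\|w\|+C_1u$ satisfies $Z\le\tilde Z\le C_1Z$ and
\[
\frac{d}{dt}\tilde Z\le C\|g\|+(C-C_1a)u+C_1CZ\|g\|\le C_2\|g\|\tilde Z ,
\]
where $C_1$ and $C_2$ do not depend on $R$. Gr\"onwall's inequality and \eqref{eq:length} give $Z\le C_1Z_0e^{C_2\Lambda}$ on $[t_0,t_1]$.

Now set $R=2C_1Z_0e^{C_2\Lambda}$, and only then choose $\tau$. Both inequalities defining $\mathcal D_R$ stay strict, so the curve cannot leave $\mathcal D_R$. Integrating the inequality for $u$ gives $a\int u\le Z_0+CR\Lambda$. With \eqref{eq:three} and \eqref{eq:length}, this bounds the length. On $[t_0,\infty)$ the curve thus converges, and the integrable functions $\|g\|$ and $u$ tend to zero. At the limit, $g$, $e$ and $\nu$ vanish, so it is an equilibrium by \eqref{eq:id}.
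\end{proof}

\subsection{The initial layer}

\begin{lemma}\label{lem:entry}
The set $\mathcal B$ is an open neighborhood of $\M$. Each $\xi_0\in\mathcal B\times\mathbb Y$ has a neighborhood and constants $\varepsilon',C_0,Z_0>0$ and $F_0<\bar F$ with the following property for all small $\tau$. Every locally Lipschitz curve that starts in this neighborhood and satisfies
\begin{equation}\label{eq:rough}
\|\dot\xi-\Psi(\xi)\|\le\varepsilon'(\|\dot\xi\|+1)
\end{equation}
reaches \eqref{eq:entry} at a time $t_0\le1$, after a length of at most $C_0$. The length bound also holds for a curve that ends earlier.
\end{lemma}

\begin{proof}
Let $\bar p\in\M$. With $n=\chi-\pi(\chi)$, we have $c=Jn+O(\|n\|^2)$ and $\nabla\Phi=J^\top Jn+O(\|n\|^2)$ near $\bar p$. So there are a closed ball $\mathbb B$ about $\bar p$ and constants $\sigma_0>0$, $F_0<\bar F$ such that
\[
\|n\|\le C\|c\|,\qquad\|\nabla\Phi\|\ge\sigma_0\|c\|,\qquad f(\pi(\chi))\le F_0\qquad\text{on }\mathbb B .
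\]
Along the penalty flow in $\mathbb B$ we have $\frac d{dt}\|c\|\le-\sigma_0\|\dot\chi\|\le-\sigma_0^2\|c\|$. Solutions that start near $\bar p$ therefore stay in $\mathbb B$ and converge to points of $\M$. By continuous dependence on initial states, $\mathcal B$ is open.

Now let $\bar p$ be the limit of the penalty flow from $\chi_0$. Given $\delta>0$, choose a time $S$ at which this flow is within $\delta$ of $\bar p$. In the fast time $t/\tau$, with derivatives denoted by primes, \eqref{eq:rough} gives
\[
\xi'=\col(-\nabla\Phi,\Gamma(c))+O(\tau+\varepsilon')
\]
on bounded sets. Take $\tau$, $\varepsilon'$ and the neighborhood of $\xi_0$ small. By Gr\"onwall's inequality, the curve has bounded length up to fast time $S$. At that time, $\|\chi-\bar p\|\le2\delta$ and $\|w\|\le R_0$ for a constant $R_0$.

Let $C_3$ bound $\|\nabla f(\chi)+J(\chi)^\top w\|$ for $\chi\in\mathbb B$ and $\|w\|\le R_0+1$. Continue the curve as long as these two conditions hold and $\|c\|\ge4(C_3+1)\tau/\sigma_0$. During this phase $\|\xi'\|\le C\|c\|$, with $C$ independent of $\delta$ and $R_0$. For small $\varepsilon'$,
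\[
\|\chi'+\nabla\Phi\|\le(C_3+1)\tau+\varepsilon'\|\xi'\|\le\tfrac12\|\nabla\Phi\| .
\]
Thus $\|c\|'\le-\frac12\sigma_0^2\|c\|$, and the phase has length at most $C\delta$. If $\delta$ was chosen small, the conditions on $\chi$ and $w$ cannot fail. The phase therefore ends at a time $t_0=O(\tau\log(1/\tau))$ with $\|c\|\le4(C_3+1)\tau/\sigma_0$. Then $\nu$ and $w$ are bounded independently of $\tau$, which gives \eqref{eq:entry}.
\end{proof}

\subsection{Completion of the proof}

By a finite cover, we may assume that $\mathcal C$ lies in one neighborhood from Lemma~\ref{lem:entry}. We may also assume $F_0>\min_\M f$. Choose $F_1\in(F_0,\bar F)$, and then $R$ from Lemma~\ref{lem:trap}. From now on $C$ may depend on $R$.

Call a curve from $\mathcal C$ \emph{admissible} if it satisfies \eqref{eq:rough} up to $t_0$ and is an $\varepsilon$-solution afterwards. Admissible curves have uniformly bounded length. So they stay in a compact set $\mathcal K$ that does not depend on $\tau$.

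\emph{Proof of (a).} Exact solutions are admissible, so they exist for all time. Lemma~\ref{lem:trap} gives the rest.

\emph{Proof of (b).} We treat any admissible curve on $[0,\infty)$. Let $f_\infty=\lim V=F(s_\infty)$ and $Y=(V-f_\infty)^{1/2}$. Suppose that, for some $t_1\ge t_0$ and $0<\beta\le\alpha_G$,
\begin{equation}\label{eq:pl}
\|g\|^2\ge2\beta(f(p)-f_\infty)\quad\text{for }t\ge t_1,\qquad\text{and}\qquad \alpha<(1-\eta/2)\beta .
\end{equation}
Then $\Theta^2\ge2\beta Y^2$. While $Y>0$, \eqref{eq:three} gives
\[
\dot Y+\alpha Y\le-\Big(1-\frac\eta2-\frac\alpha\beta\Big)\frac{\Theta^2}{2Y}\le-\Theta/C .
\]
If $Y$ reaches zero, then $\Theta=0$ afterwards. Hence $\int_{t_1}^\infty e^{\alpha(t-t_1)}\Theta\,dt\le CY(t_1)$. Since $\alpha<a$, the inequality for $u$ gives $\int_{t_1}^\infty e^{\alpha(t-t_1)}u\,dt\le C(Y(t_1)+u(t_1))$. Integrating $\|\dot\xi\|\le C(\Theta+u)$ over $[t,\infty)$ yields
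\begin{equation}\label{eq:rate}
\|\xi(t)-\xi_\infty\|\le C\big(Y(t_1)+u(t_1)\big)e^{-\alpha(t-t_1)},\qquad t\ge t_1 .
\end{equation}
Under quadratic growth, Lemma~\ref{lem:geom}(ii) and \eqref{eq:transfer} give \eqref{eq:pl} for large $t_1$ and for $\beta$ slightly below $\min\{\rho/N_\gamma(s_\infty),\alpha_G\}$. This proves the exponential rate.

For an exponent $\vartheta>\frac12$ at $s_\infty$, we eventually have $(V-f_\infty)^\vartheta\le C\Theta$. Then \eqref{eq:three} gives $V-f_\infty=O(t^{-1/(2\vartheta-1)})$ and $\int_t^\infty\Theta\le C(V(t)-f_\infty)^{1-\vartheta}$. It also gives
\[
u(t)\le Re^{-at/2}+C\int_{t/2}^\infty\Theta,\qquad \int_t^\infty u\le Cu(t)+C\int_t^\infty\Theta .
\]
These bounds prove the polynomial rate.

\emph{Proof of (c).} Now every KKT point in $\W$ is a minimizer, and \eqref{eq:pl} holds with $t_1=t_0\le1$ and $\beta=\min\{\rho/\bar N,\alpha_G\}$. So \eqref{eq:rate} and the length bound give $\|\xi(t)-\xi_\infty\|\le Ce^{-\alpha t}$ for all $t\ge0$.

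It remains to treat $\delta:=\dist(\xi(0),\mathcal E)\le\tau$. The quantities $g$, $e$ and $\chi-p$ are $C^1$ functions of $\xi$ that do not depend on $\tau$ and vanish on $\mathcal E$. They are therefore $O(\delta)$ at time $0$. By the PL inequality, $Y(0)+u(0)\le C\delta/\tau$. If $Z_0$ was chosen large enough and $\tau$ is small, \eqref{eq:entry} holds already at time $0$. Then \eqref{eq:rate} with $t_1=0$ proves (c).

\emph{Proof of (d).} Fix $\tau$. Let $\bar\xi=(\bar p,\bar w)$ be the limit of a solution from $\mathcal C$, and suppose that the Hessian $\bar H$ of $f|_\M$ at $\bar p$ has a negative eigenvalue. Let $-\lambda_0$ be its negative eigenvalue closest to zero. By Lemma~\ref{lem:trap}, $\bar\xi$ is interior to $\mathcal D_R$.

For a displacement $\psi=(\psi_\chi,\psi_w)$, put $v=\Pi(\bar p)\psi_\chi$. The maps $p,e,r$ are $C^1$ in $\xi$, and $g,e,r$ vanish at $\bar\xi$. So at $\bar\xi+\psi$,
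\[
g=\bar Hv+o(\|\psi\|),\qquad V=f(\bar p)+V_2(\psi)+o(\|\psi\|^2),
\]
where $V_2$ is a quadratic form with $V_2(\psi)\ge\frac12v^\top\bar Hv$. In particular,
\[
\|\bar Hv\|^2\ge-\lambda_0v^\top\bar Hv\ge-2\lambda_0V_2(\psi).
\]
Integrate $\dot V\le-\frac12\|g\|^2$ over any bounded time interval along the solution from $\bar\xi+\delta\psi$. Divide by $\delta^2$ and let $\delta\to0$. This shows that $\dot V_2\le\lambda_0V_2$ along the linearized dynamics.

On the set $\{(p,\,w^{\rm q}(p)+(I-P(p))\bar w):p\in\M\}$, which contains $\bar\xi$, we have $u=0$. So some tangent vector $\psi$ of this set has $V_2(\psi)<0$. The linearized solution from $\psi$ then grows exponentially. Hence the derivative of the time-one map at $\bar\xi$ has an eigenvalue of modulus greater than one.

We use the center-stable manifold theorem \cite[Theorem III.7]{Shub} in the following form. If a $C^1$ local diffeomorphism has such an eigenvalue at a fixed point, then that point has a neighborhood for which the points whose forward orbits remain in it form a null set. Countably many of these neighborhoods cover all the limits $\bar\xi$ under consideration. An orbit that converges to one of these limits eventually lies in one of the corresponding null sets. Preimages of null sets under local diffeomorphisms are null, which proves (d). \qed

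\section{Proof of Proposition~\ref{prop:nec}}

Suppose (i) holds. Take the valley of Remark~\ref{rem:source}, whose construction needs only \eqref{eq:eb}, and let $\mathcal C$ be a small ball about the equilibrium. Theorem~\ref{thm:main}(c) gives $\|\xi(t)-\xi(0)\|\le2C\tau^{-1}\dist(\xi(0),\mathcal E)$, which implies stability.

Suppose (i) fails. Define $h_I$ and the analytic manifold $\Omega'$ at $s^*$ as in Appendix~\ref{app:geom}. If $h$ vanished on $\Omega'$ near $s^*$, then locally $\dist(s,\Omega)=\dist(s,\Omega')\le C\|h_I(s)\|$, which is (i). So some component of $h$ does not vanish identically there. Write $\Omega'$ as a graph over $\ker h'(s^*)$, and take the lowest nonzero homogeneous Taylor term of that component. Choose a unit vector $v\in\ker h'(s^*)$ at which this term is nonzero. Feasible points cannot approach $s^*$ from the directions $\pm v$. Thus, for some $\beta\in(0,1)$,
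\[
(v^\top(s-s^*))^2\le\beta\|s-s^*\|^2\qquad\text{for $s\in\Omega$ near $s^*$.}
\]
Set $F(s)=\frac{1+\beta}2\|s-s^*\|^2-(v^\top(s-s^*))^2$ and $f_i=F/N$. The growth condition in (ii) holds with $\rho=1-\beta$, and $(\iota(s^*),0)$ is an equilibrium. The vector $\tilde v=\iota'(s^*)v$ satisfies $J\tilde v=0$ and $\tilde v^\top H\tilde v=\beta-1<0$. By \eqref{eq:pencil}, $\tilde v^\top\Xi(\lambda)\tilde v<0$ for small $\lambda>0$. So the equilibrium is unstable for every $\tau$. \qed

\section{Proof of Theorem~\ref{thm:euler}}

Put $\theta=T/\tau$. On any ball containing $\mathcal K$, the field $\tau\Psi$ is bounded and Lipschitz, uniformly in $\tau\le1$. Hence a step that starts in $\mathcal K$ satisfies $\|\dot\xi-\Psi(\xi)\|\le C\theta\|\dot\xi\|$. This gives \eqref{eq:rough} for small $\theta$.

Suppose that the step also contains a point of $\mathcal D_R$. At that point $\|\Psi\|\le C$ and $\|c\|\le C\tau$. It follows that $\|\dot\xi\|\le C$ and $\|c\|\le C\tau$ along the whole step. Write $\xi=\xi^k+\delta\dot\xi$ with $0\le\delta\le\theta\tau$, and put
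\[
y=\tau^{-1}\big(c(\chi)-c(\chi^k)\big)=(\delta/\tau)J(\chi)\dot\chi+O(\theta^2\tau\|\dot\xi\|^2).
\]
Since $w^k+c(\chi^k)/\tau$ is bounded,
\[
\dot\xi-\Psi(\xi)=\Psi(\xi^k)-\Psi(\xi)=\col\big(J(\chi)^\top y,\,-\bar Dy\big)+O(\theta\tau\|\dot\xi\|),
\]
where $\bar D$ is the average of $\Gamma'$ over the segment from $c(\chi^k)$ to $c(\chi)$. For small $\theta$, this is \eqref{eq:approx} with $\Delta_1=(\delta/\tau)J(\chi)\dot\chi$, $\Delta_2=-\bar D\Delta_1$ and $\omega_0=0$.

By induction on $k$, the interpolated curve is admissible. The proofs of (a)--(c) then apply unchanged. For (d), use the Euler map in place of the time-one map, and the interpolated linearized iterates in place of the linearized solution. The Euler map is a local diffeomorphism near $\mathcal K$, because $\|T\Psi'\|\le C\theta<1$. \qed

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Apply Appendix~\ref{app:main} to the data \eqref{eq:central} with $\omega_0=1$. Take for $\mathcal C$ a compact neighborhood in $\mathcal B_0\times\mathbb Y$ of the points $(N^{-1}\sum_ix_i^0,0)$. Fix a sufficiently small $\tau\le\varepsilon'$. Constants below may depend on $\tau$ but not on $T$.

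\emph{Mixing.} Let $\osc(a)=\max_{i,j}\|a_i-a_j\|$. We use two standard consequences of Assumption~\ref{a:net} \cite{NO,NOS}. The weights $\phi_i^k$ are bounded above and away from zero. Moreover, $\osc(M^{l-1}\cdots M^ka)\le C\lambda^{l-k}\osc(a)$ for some $\lambda\in(0,1)$ and all $l\ge k$. The seminorms
\[
[a]_k=\sup_{l\ge k}\lambda^{k-l}\osc(M^{l-1}\cdots M^ka)
\]
thus satisfy $\osc(a)\le[a]_k\le C\osc(a)$ and $[M^ka]_{k+1}\le\lambda[a]_k$.

Write $\bar a^k=N^{-1}\sum_i\phi_i^ka_i^k$. Mixing preserves this weighted mean. By induction, the weighted means of $\hat y^k$ and $\hat v^k$ are $N^{-1}\sum_ih_i^\rc(x_i^k)$ and $N^{-1}\sum_iv_i^k$. Define
\[
\begin{gathered}
\xi^k=\col(\bar x^k,N^{-1/2}z_\rd^k,\bar z_\rc^k),\qquad \psi^k=\|\Psi(\xi^k)\|,\\
E_1^k=[x^k]_k+[z_\rc^k]_k,\qquad E_2^k=[\hat y^k]_k,\qquad E_3^k=[\hat v^k]_k .
\end{gathered}
\]

\emph{One step.} Suppose that $\xi^k\in\mathcal K$, that $E_j^k\le1$ for $j=1,2,3$, and that $T\le1$. Then all local variables at steps $k$ and $k+1$ lie in a fixed bounded set. Omitting the index $k$, Lipschitz continuity gives
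\begin{equation}\label{eq:avg}
\|(\xi^{k+1}-\xi^k)/T-\Psi(\xi^k)\|\le C(E_1+E_2+E_3).
\end{equation}
It also gives $\|\hat v_i\|+\|\hat y_i\|+\|h_i^\rd(x_i)\|\le C\Sigma$, where $\Sigma=\psi+E_1+E_2+E_3$. Hence $x_i$, $z_{\rd,i}$ and $z_{\rc,i}$ change by $O(E_1+T\Sigma)$ in one step, while $\hat y_i$ and $v_i$ change by $O(E_1+E_2+T\Sigma)$. Therefore
\[
E_1^{k+1}\le\lambda E_1+CT\Sigma,\qquad
E_2^{k+1}\le\lambda E_2+C(E_1+T\Sigma),\qquad
E_3^{k+1}\le\lambda E_3+C(E_1+E_2+T\Sigma).
\]
Fix $\lambda<\lambda_1<\lambda_2<1$, and put $E=E_1+\beta E_2+\beta^2E_3$ with a small $\beta>0$. For small $T$, these inequalities and \eqref{eq:avg} give
\[
E^{k+1}\le\lambda_1E^k+CT\psi^k,\qquad\psi^{k+1}\ge\psi^k-CT(\psi^k+E^k).
\]
With $A=2C/(1-\lambda_2)$ and $T$ small, it follows that
\begin{equation}\label{eq:cone}
E^{k+1}-AT\psi^{k+1}\le\lambda_2(E^k-AT\psi^k).
\end{equation}

\emph{Start.} For $T=0$, the state $\xi^k$ is constant and the $x_i^k$ stay in their initial convex hull. The same estimates show successively that $E_1^k$, $E_2^k$ and $E_3^k$ tend to zero, uniformly over the initial states. Let $\delta>0$. By continuity in $T$, there is $k_0$ such that $E^{k_0}\le\delta$ and $\xi^{k_0}\in\mathcal C$ for all small $T$. We restart the index at $k_0$.

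\emph{Induction.} Suppose that the linear interpolation of the $\xi^j$ is admissible up to time $kT$, so that $\xi^k\in\mathcal K$, and that
\begin{equation}\label{eq:E}
E^k\le AT\psi^k+\delta\lambda_2^k .
\end{equation}
For small $T$ and $\delta$, the one-step estimates apply, and \eqref{eq:cone} gives \eqref{eq:E} at $k+1$. On $[kT,(k+1)T]$, \eqref{eq:avg} and \eqref{eq:E} give $\psi^k\le2\|\dot\xi\|+C\delta\lambda_2^k$. Since $\Psi$ is Lipschitz near $\mathcal K$, they then give
\[
\|\dot\xi-\Psi(\xi)\|\le CT\|\dot\xi\|+C\delta\lambda_2^k\le\tau\big(\|\dot\xi\|+e^{-\alpha_Gt}\big),
\]
provided that $\delta$ and $T$ are small and $\lambda_2\le e^{-\alpha_GT}$. This implies both \eqref{eq:approx} and \eqref{eq:rough}, which completes the induction.

By Lemma~\ref{lem:trap}, $\xi^k$ converges to an equilibrium $\xi_\infty=(s_\infty,w_\infty)$. Since $\psi^k\le C\|\xi^k-\xi_\infty\|$, \eqref{eq:E} gives
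\[
\max_i\|x_i^k-s_\infty\|\le C\big(\|\xi^k-\xi_\infty\|+\lambda_2^k\big).
\]
If $F$ has quadratic growth $\rho$ at $s_\infty$, then $f=F/N$ has quadratic growth $\rho/N$, and \eqref{eq:rate} gives the stated rate. \qed

\end{document}
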